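# The √d in Adam's nonconvex guarantee is optimal for spread-out noise and removable for concentrated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the coordinate-wise guarantee of clipped Adam with model exponential moving average (EMA) can be improved in nonsmooth nonconvex optimization. That guarantee carries a factor $\sqrt d$, where $d$ is the dimension. When $k$ coordinates dominate the gradient scale, and $k$ is at least polylogarithmic, we show that the optimal factor is $\min\{k,\sqrt d\}$ up to logarithms. The lower bound holds for all randomized algorithms, even if the other $d-k$ partial derivatives are observed exactly. Thus clipped Adam is minimax optimal once the noise is spread over $\sqrt d$ coordinates. Below this threshold, the optimal rate is attained by a new method that smooths the dominant coordinates and runs clipped Adam on the rest.

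## 1 Introduction

The gradient of a training loss $F:\mathbb R^d\to\mathbb R$ can have very different scales in different coordinates. **Adam** (Kingma and Ba, 2015) addresses this by normalizing each coordinate separately.

Ahn and Cutkosky (2024) quantified the benefit without assuming smoothness. Let $G_i$ and $\sigma_i$ be the Lipschitz constant and noise level of coordinate $i$. They showed that clipped Adam with **model EMA** finds a $(\lambda,\varepsilon)$-$L_1$-stationary point using

$$
O\Big(\sqrt d\,\|\boldsymbol G+\boldsymbol\sigma\|_1^2\,\Delta\lambda^{1/2}\varepsilon^{-7/2}+\|\boldsymbol G+\boldsymbol\sigma\|_1^3\,\varepsilon^{-3}\Big) \tag{1}
$$

stochastic gradients. When a few coordinates dominate, this is better than their Euclidean guarantee by a factor of $d$.

Their Euclidean guarantee comes with a matching lower bound, but (1) does not. In particular, (1) multiplies the noise of the few heavy coordinates by the square root of the number of *all* coordinates. We ask whether this product is necessary.

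> **Theorem 1 (Informal).** Suppose that $k$ coordinates of equal scale dominate the others, where $k$ is at least polylogarithmic. Up to logarithms, the factor $\sqrt d$ in (1) can be replaced by $\min\{k,\sqrt d\}$ (Section 4), and no algorithm achieves a smaller factor (Section 3).

If the light coordinates were deleted, (1) would give the factor $\sqrt k$. So adding noiseless, nearly flat coordinates can square the dimension factor, from $\sqrt k$ to $k$, after which further coordinates do no more harm.

Both bounds are proved for arbitrary profiles $(\boldsymbol G,\boldsymbol\sigma)$. Section 5 describes when they match.

### 1.1 Related work

The bound (1) builds on the online-to-nonconvex conversion of Cutkosky et al. (2023), its discounted version by Zhang and Cutkosky (2024), and the online-learning view of Adam by Ahn et al. (2024). Liu (2026) analyzes unclipped Adam under the same criterion and cites (1) as the best known bound. Liu also notes that the dimension factor disappears if distances in the criterion are measured in $L_\infty$. We keep the original criterion.

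For the Euclidean criterion, Cutkosky et al. (2023) and Zhang and Cutkosky (2024) derive lower bounds from Arjevani et al. (2023). Kornowski (2026) obtains the same rates for zero-respecting algorithms with exact gradients. Embedding a hard instance in the $k$ noisy coordinates cannot prove our result, since (1) then applies with $d=k$. For $L_1$-stationarity of smooth functions, Jiang et al. (2024) and Tao et al. (2026) prove stochastic lower bounds for specific methods, including SGD, AdaGrad and SignSGD.

Our lower bound uses gated chains (Carmon et al., 2020) and an oracle that reveals information with small probability (Arjevani et al., 2023). Our algorithm uses Gaussian smoothing (Nesterov and Spokoiny, 2017) and Hessian-corrected gradient estimates (Arjevani et al., 2020; Tran and Cutkosky, 2022). Chen et al. (2023) applied variance reduction to a smoothed objective in the zeroth-order setting. The new ingredients concern the interaction between heavy and light coordinates.

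## 2 Setting for coordinate-wise nonsmooth optimization

We work in the setting of Ahn and Cutkosky (2024, Section 6).

**Assumption 2.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable and $F(\mathbf x_0)-\inf F\le\Delta$. For all $\mathbf x$ and $i$:

- **Lipschitzness.** $|\partial_iF(\mathbf x)|\le G_i$, where $G_i>0$.
- **Noise.** A query at $\mathbf x$ returns, using fresh randomness, a vector $\mathbf g$ with $\mathbb E\,\mathbf g[i]=\partial_iF(\mathbf x)$ and $\operatorname{Var}(\mathbf g[i])\le\sigma_i^2$.

Such an $F$ is absolutely continuous on segments, so the fundamental theorem of calculus applies to it.

**Definition 3.** A point $\mathbf x$ is $(\lambda,\varepsilon)$-$L_1$-stationary if

$$
\|\nabla F(\mathbf x)\|_1^{[\lambda]}:=\inf_{\mathbf y:\ \mathbb E\mathbf y=\mathbf x}\Big\{\|\mathbb E\nabla F(\mathbf y)\|_1+\lambda\,\mathbb E\|\mathbf y-\mathbf x\|_2^2\Big\}\le\varepsilon ,
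$$

where the infimum is over random vectors $\mathbf y$.

An algorithm may be randomized, may know all the parameters, and may query and output arbitrary points. The *complexity* is the smallest number of queries with which some algorithm outputs $\hat{\mathbf x}$ satisfying $\mathbb E\|\nabla F(\hat{\mathbf x})\|_1^{[\lambda]}\le\varepsilon$ on every instance. We write

$$
\mathbf s=\boldsymbol G+\boldsymbol\sigma,\qquad \delta=\sqrt{\varepsilon/\lambda},\qquad K=\frac{\Delta}{\varepsilon\delta},\qquad \mathcal R=\frac{K}{\varepsilon^2}=\Delta\lambda^{1/2}\varepsilon^{-7/2}.
$$

We assume $K\ge1$. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of

$$
\Lambda=\big\lceil\log_2\big(2dK(1+\|\boldsymbol\sigma\|_1^2/\varepsilon^2)\big)\big\rceil .
$$

## 3 Noiseless coordinates make noisy ones harder

In this section, order the coordinates so that $\sigma_1\ge\dots\ge\sigma_d\ge 0$.

> **Theorem 4 (Lower bound).** There are absolute constants $C,c>0$ with the following property. Let $k\le d/2$ satisfy $\min\{k,\sqrt d\}\ge C\Lambda^3$. Suppose that $G_i\ge C\varepsilon/k$ for $i\le k$ and $G_i\ge C\Lambda^2\varepsilon/d$ for $i>k$. Then the complexity is at least
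> $$
> c\,\Lambda^{-5/2}\,\min\{k,\sqrt d\}\,\big((k\sigma_k)^2+\varepsilon^2\big)\,\mathcal R .
> $$
> This holds even if the oracle returns $\partial_iF$ exactly for every $i>k$.

The conditions on $\boldsymbol G$ hold whenever $\varepsilon\le\min_iG_i$. They can even be met with $\|\boldsymbol G\|_1=\tilde O(\varepsilon)$, while every point is stationary if $\|\boldsymbol G\|_1\le\varepsilon$. The proof is in Appendix A. We describe the idea for $k\le\sqrt d$, ignoring logarithms.

The heavy coordinates contain a chain of secret directions, each taking $(k\sigma_k/\varepsilon)^2$ queries to learn. Along each link, the gradient has $L_1$ norm $\varepsilon$ and Euclidean norm $\varepsilon/\sqrt k$. Links of the usual length $\delta$ would each consume $\varepsilon\delta/\sqrt k$ of the budget $\Delta$. Our links have length $\delta/\sqrt k$ and consume only $\varepsilon\delta/k$.

A $\delta$-neighborhood now meets many links, and averaging their gradients could certify stationarity. The light coordinates prevent this. At any point that has passed the current link, a gradient appears in the light coordinates. It persists over distance $\delta$ and cannot be cancelled. Since it is spread over about $d$ coordinates, it consumes only $\varepsilon\delta/\sqrt d$. The budget therefore pays for $K\min\{k,\sqrt d\}$ links.

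Two further features are needed:

- Exact light gradients could reveal any secret that the light coordinates switch on. The chain is therefore a function of the heavy coordinates alone.
- The chain may be much longer than $d$. The light coordinates therefore record progress in a binary tree whose storage is reused. This also keeps the Lipschitz constants small.

## 4 Smoothing the heavy coordinates removes the dimension factor

In this section, order the coordinates so that $s_1\ge\dots\ge s_d$. Put $S_l=\sum_{j>l}s_j$, fix $k\in\{0,\dots,d\}$, and call the first $k$ coordinates heavy.

The factor $\sqrt d$ in (1) comes from using a single averaging window. The window must be long enough to average out the heavy noise, and all $d$ coordinates must together move at most $\delta$ during it. We instead make the heavy part of a smoothed gradient small at typical individual iterates. The EMA window then only needs to accommodate the light noise.

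### 4.1 The algorithm

Let $H=1+\ln(1+k)$. Set $\rho_i=\delta/\sqrt{iH}$ for $i\le k$ and $\rho_i=0$ otherwise, so that $\|\boldsymbol\rho\|_2\le\delta$. For a standard Gaussian vector $\boldsymbol\xi$, define

$$
F_\rho(\mathbf x)=\mathbb E\,F(\mathbf x+\boldsymbol\rho\odot\boldsymbol\xi),\qquad \varphi_i=\partial_iF_\rho .
$$

For $i\le k$, let $l_i$ attain the minimum in

$$
c_i=\min_{0\le l\le k}\big\{l\,s_i+\sqrt i\,S_l\big\}.
$$

**Algorithm 1 (Clipped Adam with smoothed heavy coordinates).**

*Input:* $\mathbf x_0$, $T$, $D>0$, $\beta\in(0,1)$, and $a_1,\dots,a_k\in(0,1]$. Set $\mathbf m_0=0$. For $t=1,\dots,T$:

1. For $i\le k$, set $\mathbf z_t[i]=-D\operatorname{sign}(\mathbf m_{t-1}[i])$. For $i>k$, use the clipped Adam increment
$$
\mathbf z_t[i]=-\operatorname{clip}_D\left(D\,\frac{\sum_{u<t}\beta^{-u}\mathbf g_u[i]}{\sqrt{\sum_{u<t}\beta^{-2u}\mathbf g_u[i]^2}}\right),
$$
where $0/0=0$ and $\operatorname{clip}_D$ projects onto $[-D,D]$.
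2. Set $\mathbf x_t=\mathbf x_{t-1}+\mathbf z_t$ and $\mathbf w_t=\mathbf x_{t-1}+r_t\mathbf z_t$, with fresh $r_t\sim\mathrm{Unif}[0,1]$.
3. Draw a fresh Gaussian $\boldsymbol\xi_t$ and query $\mathbf g_t$ at $\mathbf w_t+\boldsymbol\rho\odot\boldsymbol\xi_t$.
4. For $i\le k$, set $\mathbf m_t[i]=(1-a_i)(\mathbf m_{t-1}[i]+\mathbf v_t[i])+a_i\mathbf g_t[i]$, where
$$
\mathbf v_t[i]=\mathbf g_t[i]\sum_{j\le l_i}\frac{\boldsymbol\xi_t[j]\,\mathbf z_t[j]}{\rho_j}+\frac{\boldsymbol\xi_t[i]}{\rho_i}\sum_{j>l_i}\mathbf g_t[j]\,\mathbf z_t[j]. \tag{2}
$$

*Output:* the model EMA $\bar{\mathbf w}_n=\sum_{t\le n}p_{n,t}\mathbf w_t$, where $p_{n,t}=\frac{(1-\beta)\beta^{n-t}}{1-\beta^n}$. Following Ahn et al. (2025), the index $n$ is drawn with probabilities $\pi_n=\frac{1-\beta^n}{T}$ for $n<T$ and $\pi_T=\frac{1-\beta^T}{(1-\beta)T}$.

The correction (2) estimates the change in $\varphi_i$ without an extra query. It uses the symmetry of the Hessian of $F_\rho$. The effect of a light coordinate $j$ on the heavy derivative $\varphi_i$ is measured through $\mathbf g_t[j]$, so it does not inherit the noise of coordinate $i$.

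### 4.2 From tracking error to nonconvex optimization

Define the tracking error

$$
\mathrm{Err}=\frac1T\sum_{t=1}^T\sum_{i\le k}\mathbb E\,\big|\mathbf m_{t-1}[i]-\varphi_i(\mathbf w_t)\big| .
$$

**Lemma 5 (Conversion).** If $T\ge1/(1-\beta)$, then Algorithm 1, with or without the correction $\mathbf v_t$, satisfies

$$
\mathbb E\|\nabla F(\bar{\mathbf w}_n)\|_1^{[\lambda]}\le\frac{\Delta+\delta\|\boldsymbol G\|_2}{DT}+10S_k\sqrt{1-\beta}+2\,\mathrm{Err}+\lambda\Big(\delta^2+\frac{2dD^2}{(1-\beta)^2}\Big).
$$

Given $\Psi\ge2\varepsilon^2\sqrt d$, we choose

$$
D=\frac{\delta\varepsilon^2}{\Psi},\qquad 1-\beta=\frac{\varepsilon^2\sqrt d}{\Psi},\qquad T=\Big\lceil\Psi\big(\mathcal R+\|\boldsymbol G\|_2\,\varepsilon^{-3}+\varepsilon^{-2}\big)\Big\rceil . \tag{3}
$$

> **Theorem 6 (Upper bound).** Suppose that Assumption 2 holds, and let
> $$
> \Psi_k=\sqrt H\,\Big(\sum_{i\le k}\sqrt{s_ic_i}\Big)^2+\sqrt d\,S_k^2 .
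> $$
> Run Algorithm 1 with (3), $\Psi=\Psi_k+2\varepsilon^2\sqrt d$, and $a_i=\min\{1,D\sqrt H\,c_i/(\delta s_i)\}$. Then $\mathbb E\|\nabla F(\bar{\mathbf w}_n)\|_1^{[\lambda]}\le24\varepsilon$.

Appendix B proves both statements. Replacing $\varepsilon$ by $\varepsilon/24$ changes $T$ by a constant factor.

The choice $k=0$ recovers the leading term of (1). For general $k$, taking $l=k$ in $c_i$ and applying Cauchy–Schwarz gives

$$
\Psi_k\le\sqrt H\,\Big(k\,S_{\le k}^2+k^{3/2}S_{\le k}\,S_k\Big)+\sqrt d\,S_k^2,\qquad S_{\le k}:=\sum_{i\le k}s_i. \tag{4}
$$

Thus $\sqrt d$ multiplies only the scale of the light coordinates.

## 5 Optimality and the benefits of concentrated noise

Assume $\sqrt d\ge C\Lambda^3$ throughout this section. In Sections 5.1–5.3, we also take $\varepsilon$ small enough that

$$
\varepsilon\le\min_iG_i\qquad\text{and}\qquad \varepsilon^{1/2}\|\boldsymbol G\|_2\le\Delta\lambda^{1/2}.
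$$

The conditions on $\boldsymbol G$ in Theorem 4 then hold. Since $c_i\ge s_i$, we have $\Psi_k\ge\|\mathbf s\|_1^2/2\ge d^2\varepsilon^2/2$. Hence Theorem 6 gives complexity $O(\Psi_k\mathcal R)$.

### 5.1 Spread-out noise

**Corollary 7.** If $\sum_{i>\sqrt d}\sigma_i=\tilde\Omega(\|\boldsymbol G+\boldsymbol\sigma\|_1)$, with $\boldsymbol\sigma$ sorted decreasingly, then the leading term of (1) is optimal up to logarithms.

*Proof.* By the harmonic sum, some $k>\sqrt d$ has $k\sigma_k\ge\sum_{i>\sqrt d}\sigma_i/\ln d$. If $k>d/2$, replace it by $\lfloor d/2\rfloor$, which loses at most a factor of 3 in $k\sigma_k$. Apply Theorem 4. ∎

### 5.2 A few dominant coordinates

**Corollary 8.** Let $C\Lambda^3\le k\le d/2$ and $A\ge B$. Let $G_i=\sigma_i=A$ for $i\le k$, and $G_i=\sigma_i=B$ for $i>k$. Suppose that $k\ge\sqrt d$, or $k\le d^{1/4}$, or $dB\le\sqrt k\,A$. Then the complexity is

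$$
\tilde\Theta\Big(\big[\min\{k,\sqrt d\}\,(kA)^2+\sqrt d\,(dB)^2\big]\,\mathcal R\Big).
$$

In particular, for every such $k$, if $dB\le d^{-1/4}kA$ then the complexity is

$$
\tilde\Theta\Big(\min\{k,\sqrt d\}\,\|\boldsymbol G+\boldsymbol\sigma\|_1^2\,\Delta\lambda^{1/2}\varepsilon^{-7/2}\Big).
$$

*Proof.* For the lower bound, apply Theorem 4 with $k$ and with $\lfloor d/2\rfloor$. For the upper bound, use $\Psi_0$ if $k\ge\sqrt d$, and (4) otherwise.

The cross term in (4) has order $k^{3/2}(kA)(dB)$. This is at most $k(kA)^2$ when $dB\le\sqrt kA$. It is always at most $k(kA)^2+k^2(dB)^2$, which handles $k\le d^{1/4}$. Finally, if $k<\sqrt d$, then $dB\le d^{-1/4}kA$ implies $dB\le\sqrt kA$. ∎

### 5.3 Power laws

Ahn and Cutkosky (2024) model heterogeneity by $\|\mathbf s\|_1\approx\|\mathbf s\|_2$. For $G_i=\sigma_i=i^{-\alpha}$, the ratio of these norms stays bounded exactly when $\alpha>1$. This is also exactly when (1) can be improved by a power of $d$.

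**Corollary 9.** Let $G_i=\sigma_i=i^{-\alpha}$ for a fixed $\alpha\ge0$. Constants below may depend on $\alpha$.

1. If $\alpha\le1$, the leading term of (1) is optimal up to logarithms.
2. If $\alpha>1$, that term has order $\sqrt d\,\mathcal R$, but the complexity is $\tilde O\big((d^{3/8}+d^{1-\alpha/2})\mathcal R\big)$.
3. If $\alpha\ge5/3$, the complexity is $O(\sqrt{\log d}\;\mathcal R)$.
4. If $1<\alpha<3/2$, the complexity is $\tilde\Omega(d^{3/2-\alpha}\mathcal R)$.

*Proof.* Item 1 follows from Corollary 7. Item 2 follows from (4) with $k=\lceil d^{1/4}\rceil$, since $S_k=O(k^{1-\alpha})$.

For item 3, take $k=d$ and bound $c_i$ using $l=\min\{d,\lceil i^{1+1/(2\alpha)}\rceil\}$. This gives $\sqrt{s_ic_i}=O(i^{1/2+1/(4\alpha)-\alpha})$, which is summable.

Item 4 is Theorem 4 with $k=\lceil\sqrt d\rceil$. ∎

### 5.4 Arbitrary profiles

For a nonnegative vector $\mathbf s$ with decreasing rearrangement $s_{(1)}\ge\dots\ge s_{(d)}$, let

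$$
\Phi(\mathbf s)=\max_{1\le k\le d}\ \min\{k,\sqrt d\}\,(k\,s_{(k)})^2 .
$$

This is the quantity suggested by Theorem 4. It is attainable for every profile, up to logarithms and a factor $\|\boldsymbol G\|_1/\varepsilon$.

> **Theorem 10.** Suppose that Assumption 2 holds and $\varepsilon\le\|\boldsymbol G\|_1$. Let $k=\lfloor\sqrt d\rfloor$ and $\bar\Phi=\Phi(\mathbf s)+2\varepsilon^2\sqrt d$. Run Algorithm 1 with $\mathbf v_t$ replaced by $0$, with $a_i=i\varepsilon^2/(H^2\bar\Phi)$, and with $\Psi=H^{7/2}\bar\Phi\|\boldsymbol G\|_1/\varepsilon$ in (3). Then $\mathbb E\|\nabla F(\bar{\mathbf w}_n)\|_1^{[\lambda]}\le34\varepsilon$.

The proof is in Appendix B.3. Since $s_{(2j-1)}\le\sigma_{(j)}+G_{(j)}$, we have $\Phi(\mathbf s)=O(\Phi(\boldsymbol\sigma)+\sqrt d\|\boldsymbol G\|_1^2)$.

Now take $G_i=C\Lambda^2\varepsilon/i$, which meets the Lipschitz conditions of Theorem 4 for every $k$. Theorems 4 and 10 then give the complexity

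$$
\tilde\Theta\big((\Phi(\boldsymbol\sigma)+\varepsilon^2\sqrt d)\,\mathcal R\big)
$$

for every noise profile whose maximum in $\Phi(\boldsymbol\sigma)$ is attained, up to logarithms, at some $k\ge C\Lambda^3$.

## 6 Discussion

Our results explain two features of (1).

- **The dimension factor.** It is unavoidable even when only $\sqrt d$ of the $d$ coordinates are noisy. The proof of Theorem 4 never uses the constraint $\mathbb E\mathbf y=\mathbf x$. It therefore also applies to Goldstein stationarity with the $L_1$ norm on gradients and Euclidean radius $\delta$.
- **Momentum and model EMA.** The analysis behind (1) uses one discount factor for both. Algorithm 1 improves on it by giving the heavy coordinates their own momentum parameters, separate from the EMA window.

Several limitations remain. Algorithm 1 needs to know $\mathbf s$, whereas clipped Adam needs only its $L_1$ norm. We improve on the *guarantee* (1), and do not prove that clipped Adam itself is slower under concentrated noise. The lower bound requires polylogarithmically many noisy coordinates, and it uses noise that is correlated across them, as Assumption 2 permits.

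Finally, our bounds do not match for all profiles when $\|\boldsymbol G\|_1\gg\varepsilon$. In particular, we do not know whether the cross term in (4) is necessary.

# Appendix

## A Proof of the lower bound (Theorem 4)

Take $\mathbf x_0=0$. We use a small absolute constant $\eta\in(0,1)$, fixed in Lemma 12. The constants in $O(\cdot)$ do not depend on $\eta$, and $C$ is chosen large in terms of $\eta$. Put

$$
\mu=\min\{k,\sqrt d\},\qquad m=\Big\lfloor\frac d{6\Lambda}\Big\rfloor,\qquad \tau=8\sqrt{\frac\Lambda k},\qquad \ell=\frac{8\delta\Lambda^{3/2}}{\eta\mu}.
$$

Let $N=2^h$ be the largest power of two that is at most $\eta^2K\mu/(21600\Lambda^{5/2})$. The hypotheses give $1\le h\le\Lambda$, $\tau\le\eta$ and $m\ge d/(7\Lambda)$. Consequently,

$$
\frac{\delta\tau}{\ell\sqrt k}\le\frac\eta\Lambda,\qquad \frac{\delta}{\ell\sqrt m}\le\frac\eta\Lambda . \tag{5}
$$

### A.1 The hard instance

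**Scalar functions.** Let $\psi_a(s)=\sin^2\big(\frac\pi2\min\{1,(s-a)_+\}\big)$. This $C^1$ function rises from 0 to 1 on $[a,a+1]$, and $0\le\psi_a'\le\min\{2,\pi\sqrt{\psi_a}\}$. Define

$$
\kappa(s)=\int_0^s(1-\psi_1(|r|))\,dr,\qquad \omega(s)=\int_0^{|s|}\psi_1(2r)\,dr,\qquad \Gamma(s)=\int_0^s\psi_1(r)\,dr .
$$

We use the following properties.

- $\kappa$ is odd, $|\kappa|\le2$, and $\kappa(s)=s$ on $[-1,1]$.
- $0\le\kappa'\le1$, and $\kappa'(s)=0$ for $|s|\ge2$.
- $\omega'$ is odd and nondecreasing. It vanishes on $[-\frac12,\frac12]$ and equals $\operatorname{sign}(s)$ for $|s|\ge1$.
- $\kappa'$ and $\omega'$ are 4-Lipschitz.

**Variables.** Take a complete binary tree of height $h$, with leaves $1,\dots,N$ from left to right. Leaves have height 0. An internal node $I$ has left child $I^-$ and right child $I^+$.

Reserve $2h+1$ disjoint *blocks* of $m$ light coordinates. One block belongs to the root. At each height $r<h$, one block is shared by all left children and another by all right children. This uses at most $3\Lambda m\le d/2$ coordinates.

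For $\mathbf x\in\mathbb R^d$ and a block $\nu$ of height $r(\nu)$, set

$$
X=\frac\tau\ell\,(\mathbf x[1],\dots,\mathbf x[k]),\qquad Z^\nu=\frac{\mathbf x[\nu]}{2^{r(\nu)}\ell}.
$$

**Secrets and scores.** Draw independent uniform sign vectors $\mathbf u_0,\dots,\mathbf u_N\in\{\pm1\}^k$, and $\mathbf b_I\in\{\pm1\}^m$ for each node $I$. These are the $3N$ *secrets*. Their *scores* are

$$
q_j=\frac{\langle\mathbf u_j,\kappa(X)\rangle}{\tau k},\qquad t_I=\frac{24\langle\mathbf b_I,\kappa(Z^{\nu(I)})\rangle}{m}\in[-48,48],
$$

where $\nu(I)$ is the block of $I$ and $\kappa$ acts entrywise.

**The chain.** For $1\le j\le N$, define

$$
M_j=\Big(\sum_{i\ge j}(|q_i|-1)_+^{h+1}\Big)^{1/(h+1)},\qquad \gamma_j=\psi_1(M_j),
$$

and let

$$
P=\sum_{j=1}^N\psi_4(|q_{j-1}|)\,\big(1-\psi_2(M_j)\big)\,q_j .
$$

**The tree.** Let $Q_r=(2500+144r)2^r$. For a node $I$ of height $r$, define recursively

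$$
V_I=2^r\Gamma(t_I)+\psi_3(t_I)\,Q_r+(1-\psi_3(t_I))\,U_I ,
$$

where

$$
U_I=\begin{cases}\gamma_j\,(t_j+48)+600\big(2+\kappa(q_{j-1}/5)\big)&\text{if $I$ is the leaf $j$},\\[3pt] V_{I^-}+\psi_4(t_{I^-})\big[V_{I^+}+\psi_4(t_{I^+})\,2^r(t_I+48)\big]&\text{otherwise.}\end{cases}
$$

Induction gives $0\le U_I\le Q_r$ and $0\le V_I\le48\cdot2^r+Q_r$.

**The objective.** With $V=V_{\rm root}$, let

$$
F(\mathbf x)=\frac{\varepsilon\ell}{\eta}\Big[-V-P+\frac{1200}{\tau k}\sum_{i\le k}\omega(X_i)+\sum_\nu\frac{2^{r(\nu)}}m\sum_{i\le m}\omega(Z^\nu_i)\Big].
$$

This function is $C^1$, because $M_j$ is $C^1$ where it is positive and $\psi_1,\psi_2$ vanish near zero.

Treating the scores as independent variables, write

$$
\theta_j=\frac{\partial(V+P)}{\partial q_j},\qquad W_I=2^{-r}\frac{\partial V}{\partial t_I}\quad\text{for $I$ of height $r$}.
$$

The partial derivative of $F$ in heavy coordinate $i$ is

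$$
\frac{\varepsilon}{\eta k}\Big[-\kappa'(X_i)\sum_j\theta_j\mathbf u_j[i]+1200\,\omega'(X_i)\Big]. \tag{6}
$$

In coordinate $i$ of block $\nu$, it is

$$
\frac{\varepsilon}{\eta m}\Big[-24\,\kappa'(Z_i^\nu)\sum_{I:\,\nu(I)=\nu}W_I\mathbf b_I[i]+\omega'(Z^\nu_i)\Big]. \tag{7}
$$

### A.2 The instance satisfies Assumption 2

**Lemma 11.** The following hold at every point.

1. $|P|\le4$ and $\|\nabla_qP\|_1\le25$.
2. In each block, at most one node has $W_I\ne0$, and $|W_I|=O(\Lambda)$.
3. $\|\theta\|_1\le600$, and $\theta_j=0$ whenever $|q_j|>10$.

*Proof.* **Item 1.** Hölder's inequality gives $\|\nabla_qM_j\|_1\le N^{1/(h+1)}\le2$ where $M_j>0$. The $j$-th summand of $P$ and its gradient vanish unless $|q_{j-1}|>4$ and $M_j<3$. In that case $|q_i|<4$ for all $i\ge j$. So at most one summand contributes, and its gradient has $L_1$ norm at most $8+16+1$.

**Item 2.** The recursion has the following property.

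> $(\star)$ For an internal node $J$, the quantity $U_{J^-}$ enters $V$ with the factor $1-\psi_3(t_{J^-})$, which vanishes if $t_{J^-}\ge4$. Everything from the subtree of $J^+$ enters with the factor $\psi_4(t_{J^-})$, which vanishes if $t_{J^-}\le4$.

Take two nodes sharing a block, with lowest common ancestor $J$. They have equal height and are not siblings, so they lie strictly below $J^-$ and $J^+$ respectively. The score of the first enters $V$ only through $U_{J^-}$. By $(\star)$, one of their two derivatives vanishes.

The score $t_I$ appears directly only in $V_I$, in $U_I$, and in the factor $\psi_4(t_I)$ at its parent. Each occurrence contributes $O(Q_{r+1})=O(\Lambda2^r)$ to the derivative, and all factors above it lie in $[0,1]$.

**Item 3.** The function $V$ is affine in the leaf quantities $U_1,\dots,U_N$, with coefficients in $[0,1]$ that depend only on the $t_I$. By $(\star)$, at most one coefficient is nonzero. Hence $\|\theta\|_1\le96\cdot4+120+25\le600$.

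Finally, derivatives with respect to $q_i$ vanish for $P$ if $|q_i|\ge5$, for each $\gamma_j$ if $|q_i|\ge3$, and for $\kappa(q_i/5)$ if $|q_i|\ge10$. ∎

By (6) and (7), heavy partial derivatives are bounded by $\bar G=1800\varepsilon/(\eta k)$, and light ones by $O(\Lambda^2\varepsilon/(\eta d))$. The Lipschitz conditions therefore hold for large $C$.

Also $F(0)\le0$ and $V+P\le2700hN$. By the choice of $N$,

$$
F(0)-\inf F\le2700\,hN\,\varepsilon\ell/\eta\le\Delta .
$$

**The oracle.** Let $p=(1+\sigma_k^2/\bar G^2)^{-1}$. At each query, the oracle flips a fresh coin $\chi\sim\mathrm{Bernoulli}(p)$. It returns the light partial derivatives exactly and multiplies the heavy ones by $\chi/p$.

This oracle is unbiased. Its variance in a heavy coordinate $i$ is at most $\bar G^2(1/p-1)=\sigma_k^2\le\sigma_i^2$.

### A.3 Stationary points have a large root score

**Lemma 12.** Suppose that $\langle\mathbf u_{j-1},\mathbf u_j\rangle\ge-k/2$ for all $j$. If $\eta$ is a sufficiently small absolute constant, then every $\hat{\mathbf x}$ with root score at most $5.5$ satisfies $\|\nabla F(\hat{\mathbf x})\|_1^{[\lambda]}\ge2\varepsilon$.

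*Proof.* Suppose not. Then some random $\mathbf y$ satisfies

$$
\|\mathbb E\nabla F(\mathbf y)\|_1\le2\varepsilon,\qquad \mathbb E\|\mathbf y-\hat{\mathbf x}\|_2^2\le2\delta^2 .
$$

Quantities with hats are evaluated at $\hat{\mathbf x}$, and those without at $\mathbf y$. By (5),

$$
\frac1k\,\mathbb E\|X-\hat X\|_2^2+\frac1m\sum_\nu\mathbb E\|Z^\nu-\hat Z^\nu\|_2^2\le\frac{2\eta^2}{\Lambda^2}. \tag{8}
$$

Let $\mathcal E$ be the event that $\|Z^\nu-\hat Z^\nu\|_2\le\sqrt m/48$ for all $\nu$. Markov's inequality gives $\mathbb P(\mathcal E^c)=O(\eta^2/\Lambda^2)$. On $\mathcal E$, every node $J$ has $|t_J-\hat t_J|\le1/2$.

**Step 1: select a node.** Walk down from the root. At a node $I$, apply the first rule that fits:

- Stop if $\hat t_I\ge2.5$ or $I$ is a leaf.
- Move to $I^-$ if $\hat t_{I^-}\le5.5$.
- Move to $I^+$ if $\hat t_{I^+}\le5.5$.
- Otherwise stop.

Let $I$ be the final node, with height $r$ and block $\nu$. Then $\hat t_I\le5.5$.

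On $\mathcal E$, each strict ancestor $J$ of $I$ has $t_J\le3$. Moreover, $t_{J^-}\ge5$ whenever the walk turned right at $J$. Hence $V_I$ enters $V$ with coefficient 1. By $(\star)$, all other nodes $I'$ of block $\nu$ have $W_{I'}=0$.

Every occurrence of $t_I$ contributes nonnegatively to $W_I$, since $U_I\le Q_r$. On $\mathcal E$ we obtain one of three cases.

- **(a)** $\hat t_I\ge2.5$. Then $W_I\ge\Gamma'(t_I)=1$.
- **(b)** $\hat t_I<2.5$ and $I$ is internal. Then $t_I\le3$ and both children have score at least 5, so $W_I\ge1$.
- **(c)** $\hat t_I<2.5$ and $I$ is a leaf $j$. Then $W_I\ge\gamma_j$. Also $U_j$ enters $V$ with coefficient 1, so $\theta=\nabla_q(U_j+P)$.

**Step 2: the light coordinates.** Let $\bar W=\mathbb E[W_I\mathbf 1_{\mathcal E}]\ge0$. Take expectations in the bracket of (7). Replace $Z^\nu$ by $\hat Z^\nu$ inside $\kappa'$ and $\omega'$, and discard the contribution of $\mathcal E^c$ to the first term.

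By Lemma 11 and (8), these changes average to $O(\eta)$ over the block. Since $\|\mathbb E\nabla F(\mathbf y)\|_1\le2\varepsilon$, we obtain

$$
\frac1m\sum_{i\le m}\big|-24\bar W\kappa'(\zeta_i)+\omega'(\zeta_i)\big|=O(\eta),\qquad \zeta_i:=\mathbf b_I[i]\hat Z_i^\nu .
$$

If $\zeta_i\le1/2$, both terms inside the absolute value are nonpositive. The first equals $-24\bar W$ when $\zeta_i\ge-1$, and the second equals $-1$ otherwise.

Let $f$ be the fraction of indices with $\zeta_i\le1/2$. Then

$$
\frac14>\frac{\hat t_I}{24}=\frac1m\sum_i\kappa(\zeta_i)\ge\frac{1-f}2-2f,
$$

so $f\ge1/10$. Hence $\min\{24\bar W,1\}=O(\eta)$, and $\bar W=O(\eta)$ for small $\eta$.

This excludes cases (a) and (b). In case (c), it gives

$$
\mathbb E\gamma_j=O(\eta),\qquad \mathbb P(M_j\ge2)=O(\eta). \tag{9}
$$

**Step 3: the chain has a consistent slope.** Let $\mathbf e=\mathbf u_{j-1}+\mathbf u_j$ and

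$$
Y=\frac1k\sum_i\theta_i\langle\mathbf u_i,\mathbf e\rangle .
$$

Every factor $\langle\mathbf u_i,\mathbf e\rangle/k$ lies in $[-2,2]$, so $|Y|\le1200$. For $i\in\{j-1,j\}$, this factor is at least $1/2$.

Work on $\mathcal E\cap\{M_j<2\}$. The term $\gamma_j(t_j+48)$ contributes $O(\sqrt{\gamma_j})$ to $Y$ in absolute value, because $\psi_1'\le\pi\sqrt{\psi_1}$. For the remaining terms there are two possibilities.

- If $|q_{j-1}|\le5$, the term $600\kappa(q_{j-1}/5)$ contributes at least $60$, and $P$ contributes at least $-50$.
- If $|q_{j-1}|>5$, then $P=q_j$ locally, which contributes at least $1/2$. The term $600\kappa(q_{j-1}/5)$ contributes nonnegatively.

Thus $Y\ge\frac12-O(\sqrt{\gamma_j})$ on this event. By (9) and Jensen's inequality,

$$
\mathbb EY\ge\tfrac12-O(\sqrt\eta). \tag{10}
$$

**Step 4: the terms $\omega(X_i)$ cannot cancel this slope.** Let $\mathbf f=-\sum_i\mathbb E[\theta_i]\,\mathbf u_i$, so $\|\mathbf f\|_\infty\le600$. Define

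$$
\mathbf r[i]=\kappa'(\hat X_i)\,\mathbf f[i]+1200\,\omega'(\hat X_i).
$$

By (6), (8) and $\|\mathbb E\nabla F(\mathbf y)\|_1\le2\varepsilon$, we have $\|\mathbf r\|_1/k=O(\eta)$.

We test $\mathbf r$ against $\mathbf a=\mathbf e-4\kappa(\hat X)$. Its entries have absolute value at most 10, and $\mathbf a[i]\hat X_i\le0$ whenever $|\hat X_i|\ge1/2$. It follows that $\mathbf a[i]\mathbf r[i]\le\mathbf a[i]\mathbf f[i]$ for all $i$:

- If $|\hat X_i|\le1$, then $\kappa'(\hat X_i)=1$ and $\mathbf a[i]\omega'(\hat X_i)\le0$.
- If $|\hat X_i|>1$, then $\mathbf a[i]\mathbf r[i]\le(600-1200)|\mathbf a[i]|\le\mathbf a[i]\mathbf f[i]$.

Therefore

$$
-O(\eta)\le\frac{\langle\mathbf a,\mathbf r\rangle}k\le-\mathbb EY+\frac4k\,\mathbb E\sum_i\theta_i\langle\mathbf u_i,\kappa(\hat X)\rangle .
$$

Whenever $\theta_i\ne0$, Lemma 11 gives $|q_i|\le10$, and so

$$
\frac{|\langle\mathbf u_i,\kappa(\hat X)\rangle|}k\le10\tau+\frac{\|X-\hat X\|_2}{\sqrt k}.
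$$

Using $\|\theta\|_1\le600$, $\tau\le\eta$ and (8), we conclude that $\mathbb EY\le O(\eta)$. This contradicts (10) for small $\eta$. ∎

### A.4 Each successful coin reveals at most one link

For $0\le n\le N$, call the following secrets *known at level $n$*: the vectors $\mathbf u_0,\dots,\mathbf u_n$, and each $\mathbf b_I$ for which all leaves of the subtree of $I$ are at most $n$. Call a point *$n$-blind* if every other secret has a score of absolute value less than 1 there. This is an open condition.

**Lemma 13.** At an $n$-blind point, $V$ is unchanged if all unknown scores are replaced by zero. Likewise, $P$ is unchanged if $q_{n+2},\dots,q_N$ are replaced by zero.

*Proof.* Unknown scores $q_i$ do not affect any $M_j$, and $\gamma_j=0$ for $j>n$. The summands of $P$ with $j\ge n+2$ vanish. This proves the claim for $P$.

For an unknown node $I$, we have $\Gamma(t_I)=\psi_3(t_I)=\psi_4(t_I)=0$. The only other occurrence of $t_I$ is in $U_I$. If $I$ is a leaf $j$, that occurrence is multiplied by $\gamma_j=0$. Otherwise it is multiplied by $\psi_4(t_{I^+})$, which is zero because $I^+$ is also unknown.

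The only remaining occurrence of an unknown $q_i$ is in $U_{i+1}$. Let $J$ be the lowest common ancestor of leaves $i$ and $i+1$. Then $J^-$ contains the leaf $i>n$, so it is unknown. By $(\star)$, $U_{i+1}$ has coefficient zero. ∎

*Proof of Theorem 4.* Fix an algorithm making $T\le N/(10p)$ queries. Then $T+1\le2^\Lambda$ and $N\le2^\Lambda$. Let $n_t$ be the number of successful coins among the first $t$, capped at $N$.

Consider a simulated run. In it, query $t$ is answered using the objective obtained by making the replacements of Lemma 13 at level $n_{t-1}$.

If the coin fails, the answer contains only light derivatives. These do not involve $P$, so they depend only on the query and on secrets known at level $n_{t-1}$. If the coin succeeds, the answer depends only on the query and on secrets known at level $n_t$.

Condition on the coins and on the algorithm's random seed. By induction, query $t$ of the simulated run is independent of all secrets unknown at level $n_{t-1}$. The same holds for the output, viewed as query $T+1$.

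For a point independent of the secret in question, Hoeffding's inequality gives

$$
\mathbb P(|q_i|\ge1)\le2e^{-\tau^2k/8}=2e^{-8\Lambda},\qquad \mathbb P(|t_I|\ge1)\le2e^{-m/4608}\le2e^{-8\Lambda}.
$$

A union bound shows that all $T+1$ points are blind at their respective levels, except with probability $6\cdot4^\Lambda e^{-8\Lambda}<0.01$. When they are all blind, Lemma 13 and openness show that the real and simulated runs coincide.

Markov's inequality gives $\mathbb P(n_T=N)\le Tp/N\le0.1$. The hypothesis of Lemma 12 fails with probability at most $Ne^{-k/8}\le0.01$.

Outside these three bad events, the root is unknown at the end and its score at the output $\hat{\mathbf x}$ is less than 1. Lemma 12 then gives

$$
\mathbb E\|\nabla F(\hat{\mathbf x})\|_1^{[\lambda]}\ge0.88\cdot2\varepsilon>\varepsilon .
$$

This expectation averages over the secrets, so the inequality holds for some fixed choice of them. Finally,

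$$
\frac N{10p}\ge c\,\Lambda^{-5/2}K\mu\Big(1+\frac{(k\sigma_k)^2}{\varepsilon^2}\Big)
$$

for an absolute constant $c>0$, which is the claimed bound. ∎

## B Proofs of the upper bounds

Given the query point, $\mathbb E\,\mathbf g_t[i]^2\le s_i^2$. Given the past and $r_t$, the mean of $\mathbf g_t$ is $\nabla F_\rho(\mathbf w_t)$.

### B.1 Proof of the conversion (Lemma 5)

We use the one-dimensional case of Theorem 9 of Ahn and Cutkosky (2024). For every real sequence $(g_t)$, the clipped Adam increments $(z_t)$ satisfy

$$
\sum_{t\le n}\beta^{n-t}g_t(z_t-u)\le4D\Big(\sum_{t\le n}\beta^{2(n-t)}g_t^2\Big)^{1/2}\qquad\text{for all $n$ and all $|u|\le D$}.
$$

For a light coordinate $i$, choose $u=-D\operatorname{sign}\big(\sum_t\beta^{n-t}\mathbf g_t[i]\big)$. The martingale sum $\sum_t\beta^{n-t}(\mathbf g_t[i]-\varphi_i(\mathbf w_t))$ has root mean square at most $s_i/\sqrt{1-\beta}$. Hence

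$$
D\,\mathbb E\Big|\sum_{t\le n}\beta^{n-t}\varphi_i(\mathbf w_t)\Big|\le-\sum_{t\le n}\beta^{n-t}\,\mathbb E\,\mathbf g_t[i]\mathbf z_t[i]+\frac{5Ds_i}{\sqrt{1-\beta}}. \tag{11}
$$

For a heavy coordinate $i$, the inequality $|a|\le a\operatorname{sign}(b)+2|b-a|$ gives

$$
D\,\mathbb E|\varphi_i(\mathbf w_t)|\le-\mathbb E\,\mathbf g_t[i]\mathbf z_t[i]+2D\,\mathbb E|\mathbf m_{t-1}[i]-\varphi_i(\mathbf w_t)|. \tag{12}
$$

The output distribution satisfies

$$
\sum_{n\ge t}\pi_np_{n,t}=\frac1T,\qquad \sum_n\pi_n\frac{1-\beta}{1-\beta^n}\le1-\beta+\frac1T\le2(1-\beta).
$$

Sum (11) with weights $\pi_n\frac{1-\beta}{1-\beta^n}$ and (12) with weights $\pi_np_{n,t}$. For the random index $n$, this yields

$$
\mathbb E\Big\|\sum_tp_{n,t}\nabla F_\rho(\mathbf w_t)\Big\|_1\le-\frac1{DT}\sum_{t=1}^T\mathbb E\langle\mathbf g_t,\mathbf z_t\rangle+10S_k\sqrt{1-\beta}+2\,\mathrm{Err}.
$$

Averaging over $r_t$ gives $\mathbb E\langle\mathbf g_t,\mathbf z_t\rangle=\mathbb E[F_\rho(\mathbf x_t)-F_\rho(\mathbf x_{t-1})]$. Therefore

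$$
-\sum_t\mathbb E\langle\mathbf g_t,\mathbf z_t\rangle\le F_\rho(\mathbf x_0)-\inf F\le\Delta+\sum_iG_i\rho_i\le\Delta+\delta\|\boldsymbol G\|_2 .
$$

Now fix the run and $n$. Draw $t$ with probabilities $p_{n,t}$, and let $\mathbf y=\mathbf w_t+\boldsymbol\rho\odot\boldsymbol\xi$ with a fresh $\boldsymbol\xi$. Then $\mathbb E\mathbf y=\bar{\mathbf w}_n$ and $\mathbb E\nabla F(\mathbf y)=\sum_tp_{n,t}\nabla F_\rho(\mathbf w_t)$.

We have $\|\mathbf w_t-\mathbf w_n\|_\infty\le(n-t+1)D$. The variable $n-t+1$ is geometric, conditioned to be at most $n$, so its second moment is at most $2/(1-\beta)^2$. Thus

$$
\mathbb E\|\mathbf y-\bar{\mathbf w}_n\|_2^2\le\delta^2+\frac{2dD^2}{(1-\beta)^2}.
$$

Using this $\mathbf y$ in Definition 3 proves the lemma. ∎

The parameters (3) satisfy

$$
DT\varepsilon\ge\Delta+\delta\|\boldsymbol G\|_2+\delta\varepsilon,\qquad T\ge\frac\delta D=\frac{\sqrt d}{1-\beta}. \tag{13}
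$$

So whenever $\Psi\ge\sqrt d\,S_k^2$, Lemma 5 gives

$$
\mathbb E\|\nabla F(\bar{\mathbf w}_n)\|_1^{[\lambda]}\le14\varepsilon+2\,\mathrm{Err}. \tag{14}
$$

### B.2 Proof of Theorem 6

By (14), it suffices to show that $\mathrm{Err}\le5\varepsilon$.

**The correction is unbiased.** For $i,j\le k$, Gaussian integration by parts gives

$$
\varphi_i(\mathbf w)=\frac{\mathbb E[\xi_iF]}{\rho_i},\qquad \frac{\mathbb E[\xi_j\,\partial_iF]}{\rho_j}=\frac{\mathbb E[(\xi_i\xi_j-\mathbf 1_{i=j})F]}{\rho_i\rho_j}=\frac{\mathbb E[\xi_i\,\partial_jF]}{\rho_i}, \tag{15}
$$

where $F$ and its derivatives are evaluated at $\mathbf w+\boldsymbol\rho\odot\boldsymbol\xi$. These identities need only that $F$ is Lipschitz.

Let $\mathbb E_t$ denote expectation given the first $t-1$ iterations. By (2) and (15),

$$
\mathbb E_t\big[\mathbf v_t[i]\,\big|\,r_t=r\big]=\frac1{\rho_i}\,\mathbb E_{\boldsymbol\xi}\big[\xi_i\,\langle\nabla F(\mathbf x_{t-1}+r\mathbf z_t+\boldsymbol\rho\odot\boldsymbol\xi),\mathbf z_t\rangle\big].
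$$

The integral of this expression over $r\in[r',r'']$ equals $\varphi_i(\mathbf x_{t-1}+r''\mathbf z_t)-\varphi_i(\mathbf x_{t-1}+r'\mathbf z_t)$. In particular, $\mathbb E_t\mathbf v_t[i]=\varphi_i(\mathbf x_t)-\varphi_i(\mathbf x_{t-1})$.

**The correction is small.** Condition first on $\boldsymbol\xi_t$ and use Minkowski's inequality. Given the past and $r_t$, the root mean square of $\mathbf v_t[i]$ is at most

$$
s_iD\Big(\sum_{j\le l_i}\rho_j^{-2}\Big)^{1/2}+\frac{DS_{l_i}}{\rho_i}\le\frac{D\sqrt H\,c_i}{\delta}=:L_i .
$$

By the integral identity above, $\varphi_i$ varies by at most $L_i$ on the segment $[\mathbf x_{t-1},\mathbf x_t]$. Note that $a_i=\min\{1,L_i/s_i\}$.

**The tracking error.** Suppose first that $L_i<s_i$. The error $e_t=\mathbf m_t[i]-\varphi_i(\mathbf x_t)$ satisfies

$$
\begin{aligned}
e_t=(1-a_i)e_{t-1}&+\big[(1-a_i)(\mathbf v_t[i]-\mathbb E_t\mathbf v_t[i])+a_i(\mathbf g_t[i]-\mathbb E_t\mathbf g_t[i])\big]\\
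&+a_i\big(\mathbb E_t\mathbf g_t[i]-\varphi_i(\mathbf x_t)\big).
\end{aligned}
$$

The bracket is a martingale difference with root mean square at most $L_i+a_is_i=2L_i$. The last term has absolute value at most $a_iL_i$. Unrolling gives

$$
\mathbb E|e_t|\le(1-a_i)^tG_i+2L_i/\sqrt{a_i}+L_i .
$$

Passing from $\mathbf x_{t-1}$ to $\mathbf w_t$ adds at most $L_i$, so

$$
\mathbb E|\mathbf m_{t-1}[i]-\varphi_i(\mathbf w_t)|\le(1-a_i)^{t-1}G_i+4\sqrt{L_is_i}.
$$

If instead $L_i\ge s_i$, then $\mathbf m_{t-1}[i]$ is $\mathbf g_{t-1}[i]$ or zero. The error is then at most $2s_i\le4\sqrt{L_is_i}$, with no transient term.

To bound the transient terms, note that $c_i\ge\sqrt i\,s_i$. Indeed, $ls_i\ge is_i$ if $l\ge i$, and $S_l\ge s_i$ if $l<i$. Hence $1/a_i\le\rho_i/D$ whenever $a_i<1$. Summing over $t$ and $i$ gives

$$
\mathrm{Err}\le\frac{\sum_iG_i\rho_i}{DT}+4\Big(\frac{D\sqrt H}{\delta}\Big)^{1/2}\sum_{i\le k}\sqrt{s_ic_i}\le\varepsilon+4\varepsilon ,
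$$

where we used (13), the choice of $D$, and $\Psi\ge\Psi_k$. ∎

### B.3 Proof of Theorem 10

By the definition of $\Phi$,

$$
s_i\le\bar\Phi^{1/2}i^{-3/2}\quad(i\le k),\qquad s_i\le\bar\Phi^{1/2}d^{-1/4}i^{-1}\quad(i>k).
$$

Since $\sum_{k<i\le d}1/i\le\ln(d/k)\le H$, we have $\sqrt d\,S_k^2\le H^2\bar\Phi\le\Psi$. By (14), it suffices to show that $\mathrm{Err}\le10\varepsilon$.

Write $a_i=ia$ with $a=\varepsilon^2/(H^2\bar\Phi)$. Then $ka\le1$ and $D=a\delta\varepsilon/(H^{3/2}\|\boldsymbol G\|_1)$. With $\mathbf w_0=\mathbf x_0$, unrolling the momentum gives

$$
\begin{aligned}
\mathbf m_{t-1}[i]-\varphi_i(\mathbf w_t)={}&-(1-a_i)^{t-1}\varphi_i(\mathbf x_0)\\
&+a_i\sum_{u<t}(1-a_i)^{t-1-u}\big(\mathbf g_u[i]-\varphi_i(\mathbf w_u)\big)\\
&+\sum_{u\le t}(1-a_i)^{t-u}\big(\varphi_i(\mathbf w_{u-1})-\varphi_i(\mathbf w_u)\big).
\end{aligned}
$$

We bound the contribution of each line to $\mathrm{Err}$.

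**Initialization.** The first line contributes at most $\|\boldsymbol G\|_1/(aT)\le\varepsilon$, because $T\ge\delta/D$.

**Noise.** The second line is a martingale sum. It contributes at most $\sum_{i\le k}s_i\sqrt{ia}\le H\sqrt{a\bar\Phi}=\varepsilon$.

**Drift.** We have $\|\mathbf w_u-\mathbf w_{u-1}\|_\infty\le2D$. Apply Bessel's inequality to the first identity in (15), using that $\xi_1,\dots,\xi_k$ are orthonormal. This gives

$$
\sum_{i\le k}\rho_i^2\big(\varphi_i(\mathbf w_u)-\varphi_i(\mathbf w_{u-1})\big)^2\le(2D\|\boldsymbol G\|_1)^2 .
$$

Split the heavy coordinates into at most $2H$ groups of the form $2^b\le i<2^{b+1}$. On one group, Cauchy–Schwarz gives

$$
\sum_i|\varphi_i(\mathbf w_u)-\varphi_i(\mathbf w_{u-1})|\le\frac{2^{b+2}\sqrt H\,D\|\boldsymbol G\|_1}{\delta}.
$$

On that group, the weights $(1-a_i)^{t-u}$ are at most $(1-2^ba)^{t-u}$, whose sum over $u$ is at most $1/(2^ba)$. The third line therefore contributes at most $8H^{3/2}D\|\boldsymbol G\|_1/(a\delta)=8\varepsilon$.

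Adding the three contributions gives $\mathrm{Err}\le10\varepsilon$. ∎
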